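# Exact Rank-Based Statistics by Gossip: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much more a rank-based statistic costs than a mean in a gossip network of $n$ nodes with small memory. The unit of time is the *averaging time* $1/c$, where $c$ is the spectral gap of the graph divided by its number of edges. We give an algorithm, GoSort, that computes every L-statistic and every linear rank statistic exactly, with high probability, in $n^{1/2+o(1)}$ averaging times. It works on every connected graph with polylogarithmic memory. Its main ingredient is a rebalancing step that allows a deep parallel computation to be carried by chance encounters between replicated tokens. We also prove that the exponent $1/2$ is optimal among piecewise-linear algorithms, which may mix real observations linearly, test signs and coordinate for free. With $S$ real registers per node, such an algorithm needs $\Omega(\sqrt{n|E|/\log n}/S^2)$ iterations, on any graph with $|E|$ edges, to compute Gini's mean difference or the Wilcoxon statistic of two balanced samples.

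## 1 Introduction

In a gossip network there is no server. Each iteration lets the two endpoints of one random edge communicate, and each node can store little. Means are cheap in this regime: pairwise averaging reduces the error by a constant factor every $\mathcal O(1/c)$ iterations [3]. Robust and nonparametric methods, however, rest on ranks. Trimmed means, Gini's mean difference and the classical rank tests all weight an observation according to its position in the sorted sample.

Van Elst, Colin and Clémençon [1] gave gossip algorithms for ranks and trimmed means on arbitrary graphs, and extended them to general rank-based statistics in [2]. Their guarantees decay polynomially in the number of iterations. They observed that no lower bounds were known and left optimality open. Their approach first tells every node its own rank. Doing this exactly, one observation at a time, takes $\mathcal O(n\log n)$ averaging times.

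We show that the cost of a general rank-based statistic is about $\sqrt n$ averaging times. We prove the following results.

- **Algorithm.** GoSort computes every rank-based statistic exactly in $n^{1/2+o(1)}/c$ iterations on every connected graph, with polylogarithmic memory (Theorem 2). More generally, it runs any hypercube program at this cost per step (Theorem 1).
- **Lower bound.** On every graph, piecewise-linear algorithms need a number of iterations that grows with the number of jumps of the score function and with the square root of the average degree (Theorem 3). The bound allows linear network coding, sign tests and an unrestricted central controller.
- **Optimal exponent.** GoSort is itself piecewise linear. In this class, the worst-case complexity of the Wilcoxon statistic, and of every L-statistic with strictly monotone scores, is therefore $n^{1/2+o(1)}$ averaging times (Theorem 4).

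Section 2 fixes the model and reviews earlier work. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 the remaining questions. The longer proofs are in the Supplementary Material.

## 2 Background and Preliminaries

### 2.1 Problem Formulation and Framework

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_k$ for the canonical basis vectors, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The network is a connected simple graph $\mathcal G=([n],E)$ with Laplacian $\mathbf L$, spectral gap $\lambda_2$ and average degree $\bar d=2|E|/n$. We set $c=\lambda_2/|E|$. Since $\lambda_2\ge 4/n^2$ [20], we have $c\ge n^{-4}$.

**Setup.** We use the synchronous model of [1]. Node $k$ holds a real observation $X_k$, and there are no ties. Edges are drawn independently and uniformly, one per iteration. Nodes have private randomness and know $n$, their own index and the iteration number. Our algorithm also uses $c$; any lower bound on $c$ that is at least $n^{-4}$ can replace it throughout. Nothing else about the graph is needed. A *word* is one real number together with $\mathcal O(\log n)$ bits.

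**The Estimation Problem.** Let $r_k$ be the rank of $X_k$. Given scores $f:[n]\to\mathbb R$ and a number $g_k$ held by node $k$, every node must output

$$T_n=\sum_{k=1}^n f(r_k)\,g_k. \tag{1}$$

Taking $g_k=X_k$ gives the *L-statistics*. For example, $f(r)=2r-n-1$ gives Gini's mean difference up to scale. Taking fixed labels $g_k\in\{0,1\}$ gives the two-sample *linear rank statistics*, and $f(r)=r$ then gives the Wilcoxon statistic.

**Remark 1.** Computing (1) does not require node $k$ to learn $r_k$. It suffices that some copy of its observation, anywhere in the network, is marked with its rank. GoSort uses this freedom.

### 2.2 Related Works – State of the Art

**Ranks and Rank-Based Statistics.** The methods of [1, 2] build on gossip for $U$-statistics [4]; see [5] for a recent analysis. They bound the bias of the trimmed mean and Wilcoxon estimates by $\mathcal O(1/(c^2t))$, with constants that depend on $n$. On the complete graph, a single quantile can be found in logarithmically many rounds [8], improving on [7]. For the ranks of all nodes, [8] reports $\mathcal O(n)$ rounds by network coding. Quantiles can also be found by primal-dual gossip [6]. When every node can send a separate message to every other node in each round, sorting takes constantly many rounds [12].

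**Population Protocols.** The closest algorithm is that of Araya and Sudo [9]. It detects whether two nodes of a complete graph hold the same integer in $[n]$, in $\mathcal O(\sqrt n\log^{3/2}n)$ parallel time. We borrow their idea of treating about $\sqrt n$ values at a time and replicating each about $\sqrt n$ times. Detection needs only one layer of encounters, whereas sorting needs many. Faster detection is possible with much larger memory [10]. Using random walks to imitate the complete graph follows [11].

**Tools.** Our rebalancing kernels use the moment-curve directions that underlie Wenger graphs [14]. The lower bound measures progress on adjacent pairs, as in comparison-based time–space trade-offs [15], in a model derived from linear decision trees [16]. Its proof uses a linear-algebraic analogue of the pinning lemma [17] and a sequential form of the zero-pattern argument of [18].

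| Method | Output | Graphs | Averaging times |
|---|---|---|---|
| GoRank and averaging [1, 2] | estimate of (1) | non-bipartite | bias bound of order $1/t$ |
| One observation at a time | exact ranks | all | $\mathcal O(n\log n)$ |
| Araya and Sudo [9] | existence of a tie | complete | $\mathcal O(\sqrt n\log^{3/2}n)$ |
| **GoSort** | **exact value of (1)** | **all** | $n^{1/2+o(1)}$ |
| **Lower bound (piecewise linear)** | **Wilcoxon, Gini** | **complete** | $\Omega(\sqrt{n/\log n}/S^2)$ |

## 3 A Gossip Algorithm for Rank-Based Statistics – GoSort

This section shows how to run a sorting network by gossip. Each wire is represented by a small population of tokens, and the main task is to keep these populations balanced.

### 3.1 Algorithm

**Hypercube Programs.** Let $N=2^h$ be the least power of two with $N\ge n$. Identify the set of *labels* $\mathcal H=\mathbb F_2^h$ with $\{0,\dots,N-1\}$. Each label $w$ has a *payload* $p_w$ of $\mathcal O(1)$ words. Step $i$ of a *hypercube program* applies, for all $w$ simultaneously, a known rule

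$$p_w\leftarrow\Phi_i(w,p_w,p_{w+d_i}),\qquad d_i\in\mathcal H.$$

Initially node $k$ knows the payloads of label $k-1$ and, if it exists, label $n+k-1$.

**Parameters.** Fix an integer $\ell\ge1$ with $\kappa:=(3\ell^2)^\ell\le\log n$. For a large absolute constant $C_0$, set

$$\eta=\frac1{100h\kappa},\qquad \mu_0=\Big(\frac{C_0\kappa^2\log n}{\eta}\Big)^2=\mathcal O(\kappa^6\log^4n).$$

Let $q=2^a$ be the largest power of two with $q^{\ell+1}\le\frac12\sqrt{n/\mu_0}$. Put

$$B=q^\ell,\qquad \mu_1=q^2\mu_0,\qquad \gamma(\mu)=-\log\big(1-\sqrt{\mu/n}\big).$$

We assume that $n$ exceeds a suitable absolute constant. Then $q\ge\max(\ell,1/\eta)$, and $\gamma(\mu)\le1/B\le\eta$ for $\mu\in\{\mu_0,\mu_1\}$.

Identify the span $\Gamma$ of the first $a\ell$ coordinates of $\mathcal H$ with $\mathbb F_q^\ell$. The cosets of $\Gamma$ are the *batches*. Each has $B$ labels.

**Tokens and Meetings.** A *token* consists of a label, a positive weight and possibly a payload. A family of tokens is a *stock*. Its *profile* $\mathbf x$ lists the total weight $x_w$ of each label. We use the same letter for a stock and its profile. Profiles always have mean one on each batch.

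The operation $\mathrm{Meet}_\mu(\mathbf x,\mathbf x')$ acts on one batch.

1. Each token of $\mathbf x$, of weight $\omega$, sends $\mathrm{Poisson}(\gamma(\mu)n\omega)$ copies of itself to independent uniform nodes. The tokens of $\mathbf x'$ do the same independently, even if $\mathbf x'=\mathbf x$.
2. A node that receives label $w$ in both transmissions creates one token with label $w$ and an independent $\mathrm{Exp}(1)$ weight. The copies are erased.
3. The network sums the new weights and rescales them to total $B$.

By Poisson splitting, label $w$ is created at each node independently with probability

$$\pi_w=(1-e^{-\gamma(\mu)x_w})(1-e^{-\gamma(\mu)x'_w})\approx\frac\mu n\,x_wx'_w. \tag{2}$$

A meeting moves $\mathcal O(n)$ copies and takes polylogarithmically many averaging times.

**Rebalancing.** Meetings alone do not sustain a deep computation. By (2), profiles multiply, so their fluctuations add up at every step. Some labels then die out while others flood the network. Rescaling each label separately would require $n$ network-wide sums.

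Instead, we make each label meet *catalysts* whose abundance cancels its own fluctuation. Choose disjoint sets $\Omega_1,\dots,\Omega_\ell\subset\mathbb F_q$ of size $\lfloor q/\ell\rfloor$. Define a symmetric Markov kernel $\mathbf M_j$ on $\mathcal H$ as follows. Draw $s\in\Omega_j$ and $b\in\mathbb F_q$ uniformly. If $b\ne0$, add $b(1,s,\dots,s^{\ell-1})$ to the label. If $b=0$, add a uniform element of $\Gamma$.

When $\mathbf M_j\mathbf y$ is an argument of a meeting, the tokens of $\mathbf y$ send the copies, and each copy is independently relabeled by $\mathbf M_j$ on arrival. Likewise, $\mathbf x_{\cdot+d}$ uses the tokens of the batch shifted by $d$, relabeled by adding $d$. Formula (2) holds with these transformed profiles.

> **Algorithm 1: GoSort.**
>
> **Init:** The stock $\mathbf x$ has one token of weight one per label, carrying its initial payload.
>
> **For** each program step $i=1,\dots,D$:
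>
> 1. **For** each batch in turn:
>    - Set $\mathbf y\leftarrow\mathrm{Meet}_{\mu_1}(\mathbf x,\mathbf x_{\cdot+d_i})$, computing payloads by $\Phi_i$.
>    - **For** $j=1,\dots,\ell$:
>      - Set $\mathbf z\leftarrow\mathbf M_j\mathbf y$.
>      - Repeat $a$ times: $\mathbf z\leftarrow\mathrm{Meet}_{\mu_1}(\mathbf z,\mathbf z)$, without payloads.
>      - Set $\mathbf y\leftarrow\mathrm{Meet}_\mu(\mathbf y,\mathbf z)$, keeping the payloads of $\mathbf y$. Use $\mu=\mu_1$ if $j<\ell$ and $\mu=\mu_0$ if $j=\ell$.
>    - Store the tokens of $\mathbf y$ and erase the other working tokens.
> 2. Replace $\mathbf x$ by the stored tokens.
>
> **Output:** The payloads of $\mathbf x$.

### 3.2 Convergence Analysis

Apart from noise and normalization, round $j$ replaces $y_w$ by approximately $y_w(\mathbf M_j\mathbf y)_w^q$. Its linearization at the constant profile is $\mathbf A_j=\mathbf I+q\mathbf M_j$. The first lemma says that these maps together erase every fluctuation, while none of them amplifies it much.

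**Lemma 1 (Cancellation).** *If $\mathbf u\in\mathbb R^{\mathcal H}$ has mean zero on each batch, then*

$$\|q\mathbf M_j\mathbf u\|\le(2\ell^2-1)\|\mathbf u\|\quad\text{for all }j,\qquad \mathbf A_\ell\cdots\mathbf A_1\mathbf u=0.$$

The norm bound does not depend on $q$. This lets us control the nonlinear random process. We call the execution *ideal* when meetings follow their description exactly.

**Lemma 2 (Balance).** *In an ideal execution with $D\le n$ steps, the following holds with probability at least $1-n^{-5}$. In every meeting, every label receives total weight at least one before rescaling. After every step, each node stores between $1$ and $5\mu_0$ tokens.*

Implementing the meetings by random walks gives the general result.

**Theorem 1 (Simulation).** *Let $\kappa=(3\ell^2)^\ell\le\log n$. On every connected graph, GoSort executes any hypercube program with $1\le D\le n$ steps in*

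$$\mathcal O\Big(\frac{\kappa^4D\log^6n}{c}\;n^{\frac12+\frac1{2\ell+2}}\Big)$$

*iterations. It uses $\mathcal O(\kappa^6\log^4n)$ words per node and $\mathcal O(1)$ words per message. With probability at least $1-1/n$, at the end every label has a token, every node holds a token, and every token carries the correct payload. The implied constants are absolute.*

These three statements are proved in Section B.

**Theorem 2 (Exact Rank-Based Statistics).** *On every connected graph and for every input, all nodes can compute (1) exactly, with probability at least $1-1/n$, in*

$$n^{1/2+o(1)}/c$$

*iterations and with $\mathcal O(\log^{10}n)$ words per node. For each fixed $\varepsilon>0$, $\mathcal O_\varepsilon(n^{1/2+\varepsilon}/c)$ iterations and $\mathcal O_\varepsilon(\log^4n)$ words also suffice.*

*Proof.* Give label $k-1$ the payload $(X_k,g_k)$, and flag the other labels as dummies that sort last. Bitonic sorting [13] is a hypercube program with $h(h+1)/2$ steps. Afterwards, label $w<n$ holds the record $(X,g)$ of rank $w+1$. One step replaces this record by $f(w+1)g$, and each dummy by zero. Adding along the $h$ coordinate directions then makes every payload equal to $T_n$.

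Apply Theorem 1 with $D=\mathcal O(\log^2n)$. For the first claim take the largest admissible $\ell$, which tends to infinity. For the second take $\ell=\lceil1/\varepsilon\rceil$. ∎

Two sorts give Spearman's correlation within the same bounds. A sort followed by prefix sums and a maximum gives the two-sample Kolmogorov–Smirnov statistic. The running time does not depend on the magnitudes of the observations, so outliers cannot slow the algorithm down.

## 4 Optimality – A Lower Bound for Piecewise-Linear Gossip

Gossip algorithms can mix observations, so that one register depends on the whole sample. This section shows that mixing does not improve the exponent.

### 4.1 Model

In a *piecewise-linear algorithm with $S$ registers*, each node has $S$ real registers. Initially node $k$ holds $X_k$ and zeros. The algorithm has two operations: testing the sign of an affine function of registers, and overwriting registers by affine functions of registers. Each operation involves either one node, or the two endpoints of the current edge.

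A randomized central controller chooses all operations and their real coefficients. It has unlimited memory and knows the graph, the edges drawn so far and all earlier test outcomes. The number of tests per iteration has an arbitrary finite bound. A node's output is an affine function of its registers, also chosen by the controller.

Discrete information is thus stored and broadcast for free. The class contains comparison-based algorithms, averaging, linear coding and quantization with finitely many levels. It contains GoRank and GoTrim [1], as well as the algorithm of Theorem 2 for L-statistics and linear rank statistics.

### 4.2 Lower Bound Analysis

Let $J$ be the number of $r<n$ with $f(r)\ne f(r+1)$. For an L-statistic, set $m=\lceil J/2\rceil$. For a two-sample linear rank statistic with sample sizes $n_1,n_2$, set $m=\min(\lceil J/2\rceil,n_1,n_2)$.

**Theorem 3 (Lower Bound).** *Let $\mathcal G$ be any connected graph with $n\ge2$ nodes. Suppose that a piecewise-linear algorithm with $S$ registers makes a designated node output $T_n$ after $t$ iterations, with probability at least $2/3$ for every input. Then*

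$$t\ \ge\ \frac{m}{84\,S^2}\sqrt{\frac{\bar d}{\log n}}.$$

The hard inputs have $m$ nearly tied pairs of nodes $(k_j,k_j')$. Only linear forms in

$$\mathcal C=\operatorname{span}\{\mathbf e_{k_j}-\mathbf e_{k'_j}:j\in[m]\}$$

can resolve these ties. The next lemma limits the rate at which such forms can be assembled.

**Lemma 3 (Isolating Differences).** *Fix $m$ disjoint pairs and define $\mathcal C$ as above. Let $V_k(s)\subset\mathbb R^n$ be subspaces of dimension at most $S$, adapted to a filtration $(\mathcal F_s)$, with $V_k(0)=\mathbb R\mathbf e_k$. At time $s$, a uniform edge $\{u_s,v_s\}$ is revealed, independent of $\mathcal F_{s-1}$. The spaces of its endpoints are replaced by subspaces of*

$$W_s=V_{u_s}(s-1)+V_{v_s}(s-1),$$

*and the other spaces are unchanged. Then $\mathcal C_t=\sum_{s\le t}(W_s\cap\mathcal C)$ satisfies*

$$\mathbb E[\dim\mathcal C_t]\le28\,S^2\,t\sqrt{\frac{\log n}{\bar d}}.$$

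Both statements are proved in Section C. Combined with Theorem 2, they determine the exponent.

**Theorem 4 (Square-Root Law).** *Let $T_n$ be the Wilcoxon statistic with $n_1,n_2=\Omega(n)$, or an L-statistic with strictly monotone scores. Let $\log^{11}n\le S\le n^{o(1)}$. Denote by $t^*(\mathcal G)$ the least number of iterations in which a piecewise-linear algorithm with $S$ registers computes $T_n$ with probability at least $2/3$ on every input. Then*

$$\max_{\mathcal G}\ c(\mathcal G)\,t^*(\mathcal G)=n^{1/2+o(1)},$$

*where the maximum is over connected graphs on $n$ nodes. The complete graph attains this order.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 3 with $m=\Omega(n)$ to the complete graph, where $\bar d=n-1$ and $c=2/(n-1)$. ∎

## 5 Conclusion and Discussion

With polylogarithmic memory, every rank-based statistic can be computed exactly in $n^{1/2+o(1)}$ averaging times. For the Wilcoxon and Gini statistics, no piecewise-linear algorithm has a smaller worst-case exponent.

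**Scope of the Lower Bound.** As is usual for linear decision trees, Theorem 3 concerns real inputs, which may be arbitrarily close to each other. It does not cover inputs of bounded precision, or algorithms that multiply real registers together.

**Remaining Gaps.** The bounds differ by a factor $n^{o(1)}$ on the complete graph. They need not match on a given sparse graph. For scores with few jumps, such as those of a trimmed mean, Theorem 3 gives little.

**Practical Use.** The results are asymptotic, the constants in GoSort are large, and we report no experiments. The algorithm assumes a global counter and nodes that follow the protocol.

## References

[1] A. van Elst, I. Colin, S. Clémençon. Robust distributed estimation: extending gossip algorithms to ranking and trimmed means. NeurIPS, 2025. arXiv:2505.17836.

[2] A. van Elst, I. Colin, S. Clémençon. Asynchronous gossip algorithms for rank-based statistical methods. arXiv:2509.07543, 2025.

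[3] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. IEEE Trans. Inf. Theory, 2006.

[4] I. Colin, A. Bellet, J. Salmon, S. Clémençon. Extending gossip algorithms to distributed estimation of U-statistics. NeurIPS, 2015.

[5] I. Colin, A. Bellet, S. Clémençon, J. Salmon. On gossip algorithms for machine learning with pairwise objectives. arXiv:2603.24128, 2026.

[6] A. van Elst, O. Fercoq, I. Colin, S. Clémençon. Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning. arXiv:2601.20571, 2026.

[7] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[8] B. Haeupler, J. Mohapatra, H.-H. Su. Optimal gossip algorithms for exact and approximate quantile computations. PODC, 2018.

[9] T. Araya, Y. Sudo. Sublinear-time collision detection with a polynomial number of states in population protocols. arXiv:2411.09957, 2024.

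[10] H. Austin, L. Hintze, Y. Sudo, S. Tixeuil. Self-stabilizing ranking and leader election with distributed dual bases. arXiv:2612.17046, 2026.

[11] D. Alistarh, R. Gelashvili, J. Rybicki. Fast graphical population protocols. OPODIS, 2021.

[12] C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC, 2013.

[13] K. E. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.

[14] S. M. Cioabă, F. Lazebnik, W. Li. On the spectrum of Wenger graphs. J. Combin. Theory Ser. B, 2014.

[15] A. Borodin, F. Fich, F. Meyer auf der Heide, E. Upfal, A. Wigderson. A time-space tradeoff for element distinctness. SIAM J. Comput., 1987.

[16] D. Dobkin, R. Lipton. On the complexity of computations under varying sets of primitives. J. Comput. Syst. Sci., 1979.

[17] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

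[18] L. Rónyai, L. Babai, M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. J. Amer. Math. Soc., 2001.

[19] S. Bobkov, M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Relat. Fields, 1997.

[20] B. Mohar. Eigenvalues, diameter, and mean distance in graphs. Graphs Combin., 1991.

---

## Outline of the Supplementary Material

Section A collects four auxiliary lemmas. Section B proves Lemma 1, Lemma 2 and Theorem 1. Section C proves Lemma 3 and Theorem 3.

## A Auxiliary Results

### A.1 Communication Primitives

**Lemma A.1 (Sums).** *If each node holds an integer of magnitude $n^{\mathcal O(1)}$, all nodes learn the sum in $\mathcal O(\log n/c)$ iterations, using $\mathcal O(\log n)$ bits, with probability at least $1-n^{-12}$.*

*Proof.* After $t$ pairwise averagings, the expected squared distance to the mean vector is at most $(1-c/2)^t$ times its initial value [3]. By Markov's inequality, every error is below $1/(8n)$ after $t=\mathcal O(\log n/c)$ iterations, with the stated probability. Since $t\le n^{\mathcal O(1)}$, rounding each average to $\mathcal O(\log n)$ bits adds at most $1/(8n)$. Each node multiplies its value by $n$ and rounds. ∎

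**Lemma A.2 (Scattering).** *Fix a constant $A$. Suppose that there are at most $2n$ packets, with at most $A\log n$ at each node. In $\mathcal O(\log^2n/c)$ iterations, they can be moved to positions whose joint law is within total variation distance $n^{-10}$ of independent uniform positions. Each node needs room for $\mathcal O(\log n)$ packets, and each iteration moves at most one packet.*

*Proof.* Give each node $R=\lceil(6A+40)\log n\rceil$ slots. When an edge is drawn, choose one of the $2R$ slots of its endpoints uniformly. If it holds a packet, move that packet to a free slot at the other endpoint. Run this for a $\mathrm{Poisson}(T)$ number of iterations, where $T=40R\log n/c$. Node 1 draws this number, caps it at $\lceil 2T\rceil$, and announces it by Lemma A.1. The cap matters with probability at most $n^{-12}$.

Place the iterations at the points of a rate-one Poisson process on $[0,T]$. Each packet crosses each incident edge at rate $1/(2R|E|)$, and no two packets move at once. Until a node overflows, the packets are therefore independent walks with generator $-\mathbf L/(2R|E|)$. At time $T$, each such walk is within distance $\sqrt n\,e^{-cT/(2R)}\le n^{-19}$ of uniform.

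It remains to bound the probability of overflow for the independent walks. Their transition matrices are doubly stochastic. Hence the load of a node at a fixed time is a sum of independent indicators with mean at most $A\log n\le R/6$. It is at least $R$ with probability at most $2^{-R}$. The total jump rate is at most $2n$, so the expected number of jumps made while some node is full is at most $2n^2T2^{-R}\le n^{-12}$. Adding the errors proves the lemma. ∎

### A.2 Concentration and Rank Patterns

**Lemma A.3 (see [19]).** *There is an absolute constant $C$ with the following property. If $\boldsymbol\xi$ has finitely many independent $\mathrm{Exp}(1)$ coordinates and $F$ is $L$-Lipschitz for the Euclidean norm, then*

$$\mathbb P(|F(\boldsymbol\xi)-\mathbb EF(\boldsymbol\xi)|\ge s)\le Ce^{-s/(CL)}.$$

For $Z\subset\mathbb R^p$, let $H_d(Z)$ be the dimension of the space of restrictions to $Z$ of polynomials of degree at most $d$. Then $H_d(\mathbb R^p)\le(d+1)^p$, and $H_0(Z)=1$ if $Z$ is nonempty.

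**Lemma A.4.** *Let $\mathbf B(\theta)$ be a matrix with at most $n$ rows whose entries are affine in $\theta\in\mathbb R^p$. Put $Z_r=\{\theta\in Z:\operatorname{rank}\mathbf B(\theta)=r\}$. Then*

$$\sum_rH_d(Z_r)\le H_{d+2n}(Z).$$

*Proof.* Let $Q_r$ be the sum of the squared $r\times r$ minors, with $Q_0=1$. It has degree at most $2n$ and is nonzero exactly where the rank is at least $r$. For each $r$, choose $H_d(Z_r)$ polynomials $P_{r,i}$ of degree at most $d$ that are independent on $Z_r$.

We claim that the products $Q_rP_{r,i}$ are independent on $Z$. Given a nontrivial relation, take the least $r$ that occurs in it and restrict to $Z_r$. Terms with larger index vanish there, and $Q_r$ has no zero there. This contradicts the choice of the $P_{r,i}$. ∎

## B Convergence Analysis of GoSort

### B.1 Proof of Lemma 1

The kernels preserve each batch, so it suffices to work on $\Gamma=\mathbb F_q^\ell$. They are convolutions, and are diagonalized by the orthogonal characters

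$$\chi_{\mathbf t}(w)=(-1)^{\operatorname{Tr}\langle\mathbf t,w\rangle},\qquad\mathbf t\in\mathbb F_q^\ell,$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The characters with $\mathbf t\ne0$ span the mean-zero vectors.

Fix $\mathbf t\ne0$ and let $P(s)=\sum_{i=0}^{\ell-1}t_is^i$. The average of $(-1)^{\operatorname{Tr}(bP(s))}$ over $b\in\mathbb F_q$ is $\mathbb I_{\{P(s)=0\}}$. In $\mathbf M_j$, the term $b=0$ contributes $0$ instead of $1/q$. If $P$ has $\nu_j$ roots in $\Omega_j$, the eigenvalues of $q\mathbf M_j$ and $\mathbf A_j$ at $\chi_{\mathbf t}$ are therefore

$$\frac{q\nu_j}{|\Omega_j|}-1\qquad\text{and}\qquad\frac{q\nu_j}{|\Omega_j|}.$$

The inequalities $|\Omega_j|\ge q/(2\ell)$ and $\nu_j\le\ell-1$ give the norm bound. Since $\sum_j\nu_j\le\ell-1$, some $\nu_j$ is zero, so the product of the $\mathbf A_j$ annihilates $\chi_{\mathbf t}$. ∎

### B.2 Proof of Lemma 2

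We define a surrogate process as a function of independent exponential variables. Lemma 1 makes this function Lipschitz, with a small constant that does not depend on the number of steps. Concentration then shows that the surrogate equals the ideal execution with high probability.

Within a program step, all batches start from the same old stock and use independent randomness. We may therefore regard them as running simultaneously, with profiles in $\mathbb R^{\mathcal H}$. Let $\boldsymbol\Pi$ average over each batch, and let $\mathbf P=\mathbf I-\boldsymbol\Pi$.

**Step 1: a formula for a meeting.** Consider a meeting with parameter $\mu$ and input profiles $\mathbf 1+\mathbf u$ and $\mathbf 1+\mathbf u'$. Write $\gamma=\gamma(\mu)$. Give the meeting its own independent $\mathrm{Exp}(1)$ variables $\xi_{w,k}$.

The variable $(\xi_{w,k}+\log\pi_w)_+$ is positive with probability $\pi_w$, and is $\mathrm{Exp}(1)$ conditionally on being positive. We use it as the weight of the token with label $w$ created at node $k$, with zero meaning no token. Define

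$$\varphi(u)=\log\frac{1-e^{-\gamma(1+u)}}{1-e^{-\gamma}},\qquad\theta_w=\varphi(u_w)+\varphi(u'_w).$$

By (2), $\pi_w=(\mu/n)e^{\theta_w}$. The total weight of label $w$ before rescaling is $\mu(1+v_w)$, where

$$v_w=\frac1\mu\sum_{k=1}^n\Big(\xi_{w,k}+\log\frac\mu n+\theta_w\Big)_+-1. \tag{3}$$

With coordinatewise products and quotients, the output profile is $\mathbf 1+\mathbf u''$, where

$$\mathbf u''=\frac{\mathbf 1+\mathbf v}{\mathbf 1+\boldsymbol\Pi\mathbf v}-\mathbf 1=\mathbf P\Big[\mathbf v-\mathbf v\odot\frac{\boldsymbol\Pi\mathbf v}{\mathbf 1+\boldsymbol\Pi\mathbf v}\Big]. \tag{4}$$

**Step 2: the surrogate.** We make three changes.

(i) Keep $\varphi$ on $[-\eta/4,\eta/4]$ and extend it continuously with slope one. On this interval,

$$\frac1{1+u}-\frac\gamma2\le\varphi'(u)=\frac{\gamma}{e^{\gamma(1+u)}-1}\le\frac1{1+u}.$$

Since $\gamma\le\eta$, the function $\varphi(u)-u$ is now globally $\eta$-Lipschitz.

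(ii) Replace (3) by

$$v_w=\frac1\mu\max_{U\subset[n]:\ \left||U|-\mu\right|\le\eta\mu}\ \sum_{k\in U}\Big(\xi_{w,k}+\log\frac\mu n+\theta_w\Big)-1.$$

This agrees with (3) whenever the number of positive terms is within $\eta\mu$ of $\mu$. It is a maximum of affine functions. Hence $v_w-\theta_w$ is $\eta$-Lipschitz in $\theta_w$ and $\sqrt{(1+\eta)/\mu}$-Lipschitz in $(\xi_{w,k})_k$.

(iii) In the product term of the last expression in (4), clip the entries of $\mathbf v$ and of $\boldsymbol\Pi\mathbf v$ to $[-\eta,\eta]$. This term then has Lipschitz constant at most $\eta/(1-\eta)+\eta/(1-\eta)^2\le3\eta$. Nothing changes if $\|\mathbf v\|_\infty\le\eta$.

Running Algorithm 1 with these maps defines all surrogate profiles as functions of the full array $\boldsymbol\xi$. They have mean one on each batch, because of the outer $\mathbf P$ in (4).

Fix two arrays, and let $\Delta$ denote the difference between corresponding quantities. Composing (i)–(iii), and using $(1+\eta)^2(1+3\eta)\le1+6\eta$, gives

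$$\|\Delta\mathbf u''-\Delta\mathbf u-\Delta\mathbf u'\|\le6\eta\big(\|\Delta\mathbf u\|+\|\Delta\mathbf u'\|\big)+\frac2{\sqrt\mu}\|\Delta\boldsymbol\xi\|. \tag{5}$$

Put $\delta=\|\Delta\boldsymbol\xi\|/\sqrt{\mu_0}$. The last term of (5) is $2\delta$ if $\mu=\mu_0$, and $2\delta/q$ if $\mu=\mu_1$.

**Step 3: one rebalancing round.** Let $\mathbf y_j$ be the profile after round $j$, and $\mathbf y_0$ the profile before round 1. In round $j$, let $\mathbf z_0=\mathbf M_j\mathbf y_{j-1},\mathbf z_1,\dots,\mathbf z_a$ be the catalyst profiles. Set $\boldsymbol\zeta_i=2^{a-i}\Delta\mathbf z_i$. By (5),

$$\|\boldsymbol\zeta_i-\boldsymbol\zeta_{i-1}\|\le6\eta\|\boldsymbol\zeta_{i-1}\|+2^{1-i}\delta.$$

Induction gives $\|\boldsymbol\zeta_i-\boldsymbol\zeta_0\|+\|\boldsymbol\zeta_0\|\le(1+6\eta)^i(\|\boldsymbol\zeta_0\|+2\delta)$. Since $6a\eta\le1/2$, for $i\le a$ we obtain

$$\|\boldsymbol\zeta_i-\boldsymbol\zeta_0\|\le12a\eta\|\boldsymbol\zeta_0\|+4\delta,\qquad\|\boldsymbol\zeta_i\|\le2\|\boldsymbol\zeta_0\|+4\delta. \tag{6}$$

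Here $\boldsymbol\zeta_0=q\mathbf M_j\Delta\mathbf y_{j-1}$, whose norm is at most $(2\ell^2-1)\|\Delta\mathbf y_{j-1}\|$ by Lemma 1. Apply (5) to the meeting of $\mathbf y_{j-1}$ with $\mathbf z_a$, and use (6). This yields

$$\Delta\mathbf y_j=\mathbf A_j\Delta\mathbf y_{j-1}+\mathbf r_j,\qquad\|\mathbf r_j\|\le48a\ell^2\eta\,\|\Delta\mathbf y_{j-1}\|+8\delta. \tag{7}$$

All vectors in (7) have mean zero on each batch.

**Step 4: a program step is a contraction.** Let $\Lambda=3\ell^2$, so that $\kappa=\Lambda^\ell$. On mean-zero vectors $\mathbf A_j$ has norm at most $2\ell^2$, and $48a\ell^2\eta\le1$. Thus (7) implies

$$\|\Delta\mathbf y_j\|+4\delta\le\Lambda^j(\|\Delta\mathbf y_0\|+4\delta). \tag{8}$$

Now unroll (7). By Lemma 1 the term $\mathbf A_\ell\cdots\mathbf A_1\Delta\mathbf y_0$ vanishes, so

$$\|\Delta\mathbf y_\ell\|\le\sum_{j=1}^\ell\Lambda^{\ell-j}\|\mathbf r_j\|\le16a\ell\eta\kappa\,(\|\Delta\mathbf y_0\|+4\delta)+4\kappa\delta.$$

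Since $a\ell\le h$, the factor $16a\ell\eta\kappa$ is at most $1/6$. If $\mathbf x$ is the profile at the start of the step, (5) gives $\|\Delta\mathbf y_0\|\le3\|\Delta\mathbf x\|+2\delta$. Therefore

$$\|\Delta\mathbf y_\ell\|\le\tfrac12\|\Delta\mathbf x\|+5\kappa\delta.$$

The initial profile is deterministic, and $\mathbf y_\ell$ becomes the next $\mathbf x$. Hence $\|\Delta\mathbf x\|\le10\kappa\delta$ at every step. Then (8) gives $\|\Delta\mathbf y_j\|\le32\Lambda^j\kappa\delta$, and (6) gives $\|\Delta\mathbf z_i\|\le50\kappa^2\delta$. Every surrogate profile is thus a Lipschitz function of $\boldsymbol\xi$ with constant

$$\frac{50\kappa^2}{\sqrt{\mu_0}}=\frac{50\,\eta}{C_0\log n}. \tag{9}$$

**Step 5: concentration.** Every surrogate map commutes with translations of the labels. The initial profile and the law of $\boldsymbol\xi$ are also translation invariant. All entries of a given profile therefore have the same expectation. This expectation is one, because the batch means are one.

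There are at most $n^3$ entries in all. By (9) and Lemma A.3, if $C_0$ is large enough, they are all within $\eta/16$ of one with probability at least $1-n^{-6}$.

Consider a surrogate meeting whose inputs satisfy this bound, and condition on the variables of the earlier meetings. Then $n\pi_w=\mu e^{\theta_w}$ is within $\eta\mu/4$ of $\mu$. Both the number of positive terms in (3) and their sum have mean $n\pi_w$. Each summand has $r$-th moment at most $r!\,\pi_w$. By Bernstein's inequality, each of the two quantities deviates from its mean by more than $\eta\mu/2$ with probability at most

$$2e^{-\eta^2\mu/24}\le n^{-10}.$$

In a meeting with $\mu=\mu_0$, the number of tokens created at a given node is a sum of independent indicators over $w\in\mathcal H$. Its mean lies between $\mu_0/2$ and $5\mu_0/2$. It therefore lies in $[1,5\mu_0]$ except with probability $n^{-10}$.

A union bound shows that all these events hold with probability at least $1-n^{-5}$. When they hold, none of the changes (i)–(iii) has any effect. By induction over the meetings, the surrogate equals the ideal execution. Each label then receives weight at least $(1-\eta)\mu\ge1$, and the token counts are as stated. ∎

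### B.3 Proof of Theorem 1

**Sending the copies.** Each token draws its Poisson number of copies. If this number is positive, it forms one packet with that number as a counter. The total is Poisson with mean $\gamma nB\le n$, so it is at most $2n$ except with probability $n^{-10}$.

Repeat the following $\lceil\log_2(2n)\rceil$ times. Split each packet with counter at least two into two packets with counters as equal as possible, and then scatter all packets by Lemma A.2. At the end, every counter equals one.

We check the load hypothesis of Lemma A.2. For a large absolute constant $A$, placing at most $2n$ packets independently and uniformly gives loads at most $(A/2)\log n$, except with probability $n^{-10}$. Splitting at most doubles the loads. The hypothesis also holds for the first scattering of a transmission. Its tokens belong to a single batch, and a node created at most as many of them as it had received copies. In the initial stock, a node has at most two tokens.

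**Rescaling.** Nodes cap new weights at $n$ and round them to multiples of $n^{-20}$. They then obtain the batch total by Lemma A.1. The cap has exponentially small probability of mattering.

A meeting creates at most $2n$ tokens. If their total weight is at least one, rounding changes the Poisson means of a later transmission by at most $n^{-15}$ in sum. The total variation distance between two vectors of independent Poisson variables is at most the sum of the absolute differences of their means.

**Correctness.** There are at most $n^3$ transmissions, scatterings and sums. Couple each in turn with its ideal version. By the preceding bounds and Lemma 2, the actual and ideal executions create the same tokens, up to rounding of weights, and satisfy the conclusions of Lemma 2 with probability at least $1-1/n$. Payloads are correct by induction: they change only when $\Phi_i$ is applied to two correct payloads.

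**Cost.** A node keeps at most $10\mu_0$ old and newly stored tokens, and $\mathcal O(\log n)$ working tokens and packets. On a failure event it discards any excess. This gives the memory bound.

One meeting takes $\mathcal O(\log^3n/c)$ iterations. Each batch needs $1+\ell(a+1)=\mathcal O(\log n)$ meetings per step. By the maximality of $q$, the number of batches is

$$\frac NB\le2^{\ell+2}\sqrt{\mu_0}\;n^{\frac12+\frac1{2\ell+2}}=\mathcal O\big(\kappa^4\log^2n\cdot n^{\frac12+\frac1{2\ell+2}}\big).$$

Multiplying these three quantities by $D$ gives the time bound. ∎

## C Proofs of the Lower Bound

### C.1 Proof of Lemma 3

We first find a small subspace $K$ such that, modulo $K$, the spaces of neighboring nodes rarely overlap. We then show that progress requires such overlaps. Since $K$ is chosen after the run, we finish with a martingale bound that is uniform over the possible choices.

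We may assume $1\le t\le n^2$, since the claim is trivial otherwise. A bar denotes the image in $\mathbb R^n/\mathcal C$. The vectors $\bar{\mathbf e}_k$ list a basis of this quotient, with each basis vector appearing at most twice. Hence a subspace $K$ of the quotient contains $\bar{\mathbf e}_k$ for at most $2\dim K$ indices $k$.

For subspaces $U,U',K$ of the quotient, define the *overlap*

$$\iota_K(U,U')=\dim(U+K)+\dim(U'+K)-\dim(U+U'+K)-\dim K. \tag{10}$$

It is the dimension of the intersection of $U$ and $U'$ modulo $K$, so it lies in $[0,S]$ for the spaces of two nodes. The dimension formula gives two other expressions:

$$\iota_K(U,U')=\dim\big(U\cap(K+U')\big)-\dim(U\cap K), \tag{11}$$

$$\iota_K(U,U')=\dim\{(x,x')\in U\times U':x+x'\in K\}-\dim(U\cap K)-\dim(U'\cap K). \tag{12}$$

For an edge $e=\{u,v\}$, write $\iota_K(e,s)=\iota_K(\bar V_u(s-1),\bar V_v(s-1))$. Let $I_s(K)$ be its value at the edge drawn at time $s$, and let $\bar I_s(K)$ be its average over all edges. Set

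$$\beta=7S\sqrt{\bar d\log n}\ge4,\qquad\rho=\lfloor4St/\beta\rfloor.$$

**Step 1: choosing $K$.** Fix a run and start with $K=\{0\}$. As long as some time $s<t$ and node $v$ satisfy

$$\sum_{u\sim v}\iota_K(\bar V_u(s),\bar V_v(s))>\beta S,$$

replace $K$ by $K+\bar V_v(s)$.

Consider the sum of $\dim(\bar V\cap K)$ over the $n$ initial spaces and the $2t$ spaces created during the run. By (11), each replacement increases this sum by more than $\beta S$. After $R$ replacements, the sum is at most $2St+2\dim K\le2St+2SR$. Thus $R\le2t/(\beta-2)\le4t/\beta$. When the procedure stops,

$$\dim K\le\rho,\qquad\bar I_s(K)\le\frac{n\beta S}{2|E|}=\frac{\beta S}{\bar d}\quad\text{for all }s\le t. \tag{13}$$

**Step 2: progress requires overlap.** Let $\hat K\supset\mathcal C$ be the preimage of $K$ in $\mathbb R^n$, and put

$$Y_s=\sum_k\big(V_k(0)\cap\hat K\big)+\sum_{s'\le s}\big(W_{s'}\cap\hat K\big).$$

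Then $\dim Y_0\le2\rho$ and $\mathcal C_t\subset Y_t$. Also $V_k(s)\cap\hat K\subset Y_s$ for all $k$ and $s$.

Let $V,V'$ be the two spaces that meet at time $s$. Addition maps $\{(x,x')\in V\times V':x+x'\in\hat K\}$ onto $W_s\cap\hat K$. It maps the subspace $(V\cap\hat K)\times(V'\cap\hat K)$ into $Y_{s-1}$. The codimension of this subspace is the dimension of the intersection of $V$ and $V'$ modulo $\hat K$, which is $I_s(K)$. Hence $\dim Y_s-\dim Y_{s-1}\le I_s(K)$, and

$$\dim\mathcal C_t\le2\rho+\sum_{s\le t}I_s(K). \tag{14}$$

**Step 3: the part of $K$ seen so far.** Define

$$K_s=\sum_k\big(\bar V_k(0)\cap K\big)+\sum_{s'\le s}\big(\bar W_{s'}\cap K\big)\subset K.$$

For each node $k$, we have $\bar V_k(s-1)\cap K=\bar V_k(s-1)\cap K_{s-1}$. For an edge $e=\{u,v\}$, put $W=\bar V_u(s-1)+\bar V_v(s-1)$. Then (12) gives

$$\iota_K(e,s)-\iota_{K_{s-1}}(e,s)=\dim(W\cap K)-\dim(W\cap K_{s-1})\ge0.$$

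For the edge actually drawn, this difference equals $\dim K_s-\dim K_{s-1}$. Summing over $s$ and using (13) and (14), we get

$$\dim\mathcal C_t\le3\rho+\frac{2\beta St}{\bar d}+\sum_{s\le t}\big(I_s(K_{s-1})-2\bar I_s(K_{s-1})\big). \tag{15}$$

**Step 4: a short description of the sequence $(K_s)$.** Call the $n+t$ spaces $\bar V_k(0)$ and $\bar W_s$ *sources*, with dates $0$ and $s$ respectively. At its date, give each source a spanning list of $2S$ vectors by a fixed measurable rule.

Let $o$ be a list of $\rho$ source indices and let $\theta\in\mathbb R^{2S\rho}$. Form $\rho$ vectors, the $i$-th being the combination of the spanning list of source $o_i$ whose coefficients are the $i$-th block of $\theta$. Let $K_s(o,\theta)$ be the span of those vectors whose sources have date at most $s$. For fixed $(o,\theta)$, this sequence is adapted.

In every run, some $(o,\theta)$ gives $K_s(o,\theta)=K_s$ for all $s$. Indeed, one can choose a basis of $K_t$ greedily, in order of date, from the intersections of $K$ with the sources, and pad it with zero vectors. The last sum in (15) is therefore at most

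$$\Xi=\max_{o,\theta}\ \sum_{s\le t}\Big(I_s\big(K_{s-1}(o,\theta)\big)-2\bar I_s\big(K_{s-1}(o,\theta)\big)\Big).$$

**Step 5: a uniform martingale bound.** Fix $o$. By (10), the overlaps $\iota_{K_{s-1}(o,\theta)}(e,s)$, for all edges $e$, are determined by the ranks of at most $4|E|\le2n^2$ matrices. These matrices have at most $n$ rows, are affine in $\theta$, and have $\mathcal F_{s-1}$-measurable coefficients.

Let $\mathcal P_s$ be the partition of $\mathbb R^{2S\rho}$ according to all these ranks up to time $s$, with $\mathcal P_0$ trivial. The partition $\mathcal P_s$ is determined before the $s$-th edge is drawn. For a cell $Z\in\mathcal P_s$ and $s'\le s$, write $I_{s'}(Z)$ and $\bar I_{s'}(Z)$ for the common values on $Z$. Put $d_s=4n^3(t-s)$ and

$$\Psi^o_s=\sum_{Z\in\mathcal P_s}H_{d_s}(Z)\exp\Big(\frac1S\sum_{s'\le s}\big(I_{s'}(Z)-2\bar I_{s'}(Z)\big)\Big).$$

Applying Lemma A.4 once for each matrix shows that, for $Z\in\mathcal P_{s-1}$,

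$$\sum_{Z'\in\mathcal P_s,\ Z'\subset Z}H_{d_s}(Z')\le H_{d_{s-1}}(Z).$$

Since $e^x\le1+2x$ on $[0,1]$, each $Z'\in\mathcal P_s$ also satisfies

$$\mathbb E\big[e^{I_s(Z')/S}\mid\mathcal F_{s-1}\big]\le e^{2\bar I_s(Z')/S}.$$

Thus $\Psi^o$ is a supermartingale, with $\Psi^o_0\le(4n^3t+1)^{2S\rho}$. At time $t$ every cell has $H_0(Z)=1$, so $e^{\Xi/S}\le\sum_o\Psi_t^o$. Jensen's inequality and $t\le n^2$ give

$$\mathbb E[\Xi]\le S\log\big((n+t)^\rho(4n^3t+1)^{2S\rho}\big)\le19S^2\rho\log n.$$

Substituting into (15),

$$\mathbb E[\dim\mathcal C_t]\le24S^2\rho\log n+\frac{2\beta St}{\bar d}\le\Big(\frac{96}7+14\Big)S^2t\sqrt{\frac{\log n}{\bar d}}.$$

The constant is less than $28$. ∎

### C.2 Proof of Theorem 3

**The inputs.** Assume $m\ge1$. Choose $m$ disjoint pairs of positions $\{i_j,i_j+1\}$ with

$$\alpha_j:=f(i_j+1)-f(i_j)\ne0.$$

This is possible because any $J$ edges of a path contain a matching of size $\lceil J/2\rceil$. The pairs and the remaining single positions form $n-m$ ordered groups. Assign the nodes to the groups, giving nodes $k_j,k'_j$ to pair $j$. For a linear rank statistic, arrange that $g_{k_j}=1$ and $g_{k'_j}=0$.

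Give the $i$-th group an independent base value $y_i$, uniform on $[i,i+1/2]$. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. For $0<\varepsilon<1/4$, a single node observes the base value of its group. The nodes of pair $j$, with base value $y$, observe

$$X_{k_j}=y+\sigma_j\varepsilon^j,\qquad X_{k'_j}=y-\sigma_j\varepsilon^j.$$

Up to a term that depends on neither $\boldsymbol\sigma$ nor $\varepsilon$, the statistic equals

$$\sum_j\alpha_j\varepsilon^j\quad\text{(L-statistic)},\qquad\frac12\sum_j\alpha_j\sigma_j\quad\text{(linear rank statistic)}. \tag{16}$$

**The limit execution.** Fix the controller's randomness and the edges. Given the earlier test outcomes, every register, test and output is an affine form

$$\langle\mathbf w,\mathbf X\rangle+w_0=\langle\bar{\mathbf w},\mathbf y\rangle+w_0+\sum_j(w_{k_j}-w_{k'_j})\sigma_j\varepsilon^j. \tag{17}$$

Here $\bar{\mathbf w}$ lists the sums of the coefficients over the groups, so $\bar{\mathbf w}=0$ exactly when $\mathbf w\in\mathcal C$.

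Define the *limit execution* by answering each test with the sign of (17) for all sufficiently small $\varepsilon>0$. There are finitely many tests, so the actual execution coincides with it once $\varepsilon$ is small enough.

Only finitely many forms can be tested, over all sequences of outcomes. For almost every $\mathbf y$, each such form with $\bar{\mathbf w}\ne0$ has a nonzero constant term in (17). A test can then depend on $\boldsymbol\sigma$ only if $\mathbf w\in\mathcal C\setminus\{0\}$ and $w_0=0$. In that case it reveals exactly one sign $\sigma_j$, where $j$ is the least index with $w_{k_j}\ne0$. The limit execution is thus a decision tree that queries individual signs. Let $Q$ be the number of distinct signs queried.

**Few signs are queried.** Let $V_k(s)$ be the span of the linear parts of node $k$'s registers just after its last interaction up to time $s$, or $\mathbb R\mathbf e_k$ if there was none. Local operations stay within this span. These spaces satisfy the hypotheses of Lemma 3, with $\mathbf y$, $\boldsymbol\sigma$ and the controller's randomness included in $\mathcal F_0$.

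Every tested vector lies in some $W_s$ or in some $\mathbb R\mathbf e_k$. The latter meets $\mathcal C$ trivially, so every test that reveals a sign uses a vector of $\mathcal C_t$. Vectors with distinct least indices are linearly independent. Hence $Q\le\dim\mathcal C_t$, and

$$\mathbb E[Q]\le28S^2t\sqrt{\log n/\bar d}. \tag{18}$$

**All signs are needed.** For each $\varepsilon=1/i$ with $i\ge5$, the algorithm is correct with probability at least $2/3$. By the reverse Fatou lemma, with probability at least $2/3$ it is correct for infinitely many $i$. On that event, the output of the limit execution equals $T_n$ as a polynomial in $\varepsilon$.

Consider a leaf of the decision tree at which $\sigma_j$ has not been queried. Flipping $\sigma_j$ leaves the output coefficients $(\mathbf w,w_0)$ unchanged. The polynomial identity cannot hold for both values of $\sigma_j$:

- For an L-statistic, (16) and (17) would require $(w_{k_j}-w_{k'_j})\sigma_j=\alpha_j\ne0$ for both values.
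- For a linear rank statistic, flipping $\sigma_j$ changes the constant term of (16), but not that of (17).

At such a leaf, the identity therefore holds with conditional probability at most $1/2$. It follows that

$$\frac23\le\frac12+\frac12\,\mathbb P(Q=m).$$

Thus $\mathbb E[Q]\ge m/3$. Together with (18), this gives

$$t\ge\frac m{84S^2}\sqrt{\frac{\bar d}{\log n}}.\qquad∎$$
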